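# Multi-Player Diffusion Games on Large Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulteau, Froese and Talmon proved that the competitive diffusion game has no pure Nash equilibrium for three players on $m\times n$ grids with $\min\{m,n\}\ge5$, and asked what happens with more players. We show that for every $\varepsilon>0$ there is a constant $C$ such that, for all $k\ge3$, there is no equilibrium for $k$ players if $m\le n\le(1-\varepsilon)\lceil k/2\rceil m$ and $mn\ge Ck$. The factor $\lceil k/2\rceil$ is best possible for every $k\ge4$: for each odd $m$ we construct an equilibrium on a grid with $m\le n\le\lceil k/2\rceil(m+1)$. In particular, the $n\times n$ grid has no equilibrium for $k\ge3$ players once $n$ exceeds an absolute, non-explicit constant times $\sqrt k$. Thus their conjecture on four players holds for all sufficiently large square grids, but does not extend to all large rectangular ones.

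## 1 Introduction

When rival products spread through a network by word of mouth, each producer must decide where to start. In the competitive diffusion game of Alon et al. [1], every player colors one vertex of a graph. The colors then spread along the edges, and a vertex reached by two colors at once is lost to everybody. The basic question is whether a pure Nash equilibrium exists.

On paths and cycles this is understood for any number of players. On large grids, two players have an equilibrium [7], whereas the main theorem of Bulteau, Froese and Talmon [2] says that three players have none. These authors asked about more than three players. On the basis of simulations, they conjectured that four players have no equilibrium on grids larger than $6\times6$.

We treat all numbers of players together and find that, from four players on, the answer depends on the shape of the grid. Section 2 describes the outcome of the propagation on a grid. Section 3 constructs equilibria on long grids, and Section 4 proves the main theorem, which excludes them on shorter ones.

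### 1.1 Related Work

Roshanbin [7] and Etesami and Başar [6] studied two players on grids, and Sukenari et al. [9] studied toroidal grids. Many players on paths are treated in [2] and by Enomoto et al. [5]. We know of no earlier non-existence theorem for four or more players on large grids. Two ideas of [2] recur below: placing players in pairs, and moving an extreme player diagonally towards the others.

The closest geometric result is due to Byrne, Fekete, Kalcsics and Kleist [3]. In their one-round Manhattan Voronoi game, two opponents successively place $j$ points each in a rectangle, and the first wins exactly when the aspect ratio is at least $j$. This corresponds to profiles of our game in which all players are paired. Our treatment of pairs in Lemma 2 follows their arguments on half cells and small displacements. Here we must also handle unpaired players, ties on regions of positive area, and the blocking effect of removed vertices.

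The reasoning about single and paired players on a line goes back to Eaton and Lipsey [4]. Passing to a limit in which the sharing of ties is part of the solution is an idea of Simon and Zame [8].

### 1.2 Our Results

Our main result (Theorem 3) excludes equilibria for $k\ge3$ players on every grid with aspect ratio at most $(1-\varepsilon)\lceil k/2\rceil$ and at least $Ck$ vertices. The constant $C$ depends only on $\varepsilon$, so $k$ may be a small constant fraction of the number of vertices.

Both hypotheses are essentially optimal. For $k\ge4$, Theorem 2 gives equilibria on arbitrarily large grids whose aspect ratio tends to $\lceil k/2\rceil$. For $k\ge mn$, any profile covering all vertices is an equilibrium.

The four-player conjecture follows for all sufficiently large squares. Our proof uses compactness and gives no value for $C$, so we do not obtain the conjectured bound $n\ge7$. Read as a statement about all rectangles, the conjecture is false, since the $7\times16$ grid has an equilibrium. For $k=3$ the theorem of [2] is stronger than ours; the new cases are all $k\ge4$.

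### 1.3 Preliminaries

**Notation.** The grid $G_{m\times n}$ has $m$ rows and $n$ columns. Its vertices are the points $v=(x,y)\in[n]\times[m]$, and graph distance is the $\ell_1$-distance $\|v-w\|$. Put $s(v)=x+y$ and $r(v)=x-y$. A *diagonal* is a line on which $s$ or $r$ is constant. We write $v\le w$ for the coordinatewise order. The four open quadrants at $v$ are $NE(v)$, $NW(v)$, $SW(v)$ and $SE(v)$.

**Diffusion Game on Graphs.** At time $0$ each of $k$ players chooses a vertex and gives it her color. A vertex chosen more than once is removed. In each later step, consider every remaining uncolored vertex that has a colored neighbor. If all its colored neighbors have the same color, it takes that color, and otherwise it is removed. A player's *payoff* is the final number of vertices of her color. A profile is a (pure Nash) *equilibrium* if nobody can increase her payoff by choosing another vertex.

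When positions are distinct, we identify a player with her position and her color. A vertex that gets color $p$ at time $\tau$ is the end of a path from $p$ whose vertices get this color at times $0,1,\dots,\tau$. We also use the following fact.

**Observation 1** ([2, Observation 1])**.** *A vertex that is strictly closer to one player than to all others gets her color, at the time equal to its distance from her.*

## 2 Propagation on Grids

Two players on a common diagonal are equidistant from whole regions of the grid, and Observation 1 says nothing about these regions. In this section we determine how they are divided. Let $P$ be a set of distinct positions.

**Definition 1.** If $p$ and $q$ lie on a common diagonal, then $p$ *beats* $q$ at $v$ if $v$ is strictly closer to $p$ in Euclidean distance. Otherwise, $p$ beats $q$ at $v$ if $\|v-p\|<\|v-q\|$. The *cell* $C(p)$ consists of the vertices at which $p$ beats all other players.

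For example, $p$ beats $p+(c,c)$, where $c>0$, exactly on the half-plane $s(v)<s(p)+c$. The function $|x-c|-|x|$ equals $c-2x$ truncated to $[-c,c]$, which gives the following properties.

- **(B1)** If $\|v-p\|<\|v-q\|$, then $p$ beats $q$ at $v$. If $p$ beats $q$ at $v$, then $\|v-p\|\le\|v-q\|$.
- **(B2)** If $p$ beats $q$ at $v$ and $\|v-p\|=\|v-q\|$, then $p$ and $q$ lie in a common closed quadrant at $v$.
- **(B3)** A cell meets each row and each column in an interval.

A *diagonal triple* consists of three players on consecutive vertices of a diagonal. Its middle player has payoff one, since each of her neighbors is adjacent to another player.

**Theorem 1.** *Let $p\in P$.*

*(a) If $p$ is not the middle of a diagonal triple, then every $v\in C(p)$ gets color $p$ at time $\|v-p\|$.*

*(b) If there is no diagonal triple, then every vertex of color $p$ is within distance three of $C(p)$.*

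*(c) If all players other than $p$ lie in one row, then $C(p)$ is exactly the set of vertices of color $p$.*

*Proof.* (a) We use induction on $\|v-p\|$. Choose coordinates with $p=0$ and $v=(x,y)\ge0$, $v\ne0$. Let $c^+$ and $c^-$ be the least positive integers for which $(c^+,-c^+)$ and $(-c^-,c^-)$ are occupied, or $\infty$ if there is none. Put
$$B=\{w:\ 0\le w\le v,\ -c^-<r(w)<c^+\}.$$
Then $v\in B\subseteq C(p)$. For opponents on a diagonal through $p$, the inclusion follows from the half-plane description, and for the others from the triangle inequality.

As $\max\{c^+,c^-\}\ge2$, the vertex $v$ has a neighbor in $B$. By induction, this neighbor gets color $p$ at time $\|v\|-1$. By (B1), no color reaches $v$ before time $\|v\|$.

Suppose that some neighbor of $v$ has a color $q\ne p$ at time $\|v\|-1$. Then $\|v-q\|=\|v\|$, and color $q$ travels along a shortest path to $v$. Since $p$ beats $q$ at $v$, we may assume by symmetry that $q=(c,-c)$ with $c^+\le c\le x$. Along the path, $r$ passes from $2c$ to a value below $c^+$, so some inner vertex $w$ has $r(w)=c^+$. Its first coordinate is at least $c$. Hence $w\ge0$, and $w$ gets color $q$ at time $\|w-q\|=\|w\|$. But $w-(1,0)\in B$ has color $p$ one step earlier, a contradiction.

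(b) Let $\delta(v)$ be the distance from $v$ to $P$, and let $N(v)$ be the set of players at this distance. Call a neighbor $w$ of $v$ a *parent* if $\delta(w)=\delta(v)-1$. The right neighbor is a parent exactly if some members of $N(v)$ lie strictly to the right of $v$, and these are then its nearest players. The other directions are alike. Part (a) gives:

$(\ast)$ If $v$ has a parent in $C(q)$, then $v$ gets no color other than $q$.

Call $v$ *plain* if $N(v)$ lies in a closed quadrant at $v$, and hence on one diagonal. A plain vertex lies in a cell unless two consecutive players $f,g$ of this diagonal are both closest to it in Euclidean distance. In that case we call it *split*. A split vertex has two parents, which lie on opposite sides of the perpendicular bisector of $f$ and $g$, one in $C(f)$ and one in $C(g)$. By $(\ast)$ it is never colored. Thus every plain vertex of color $p$ lies in $C(p)$.

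A vertex that is not plain has two opposite parents. If it has no others, these two lie in different cells, and it is never colored.

Suppose that $v$ has color $p$ and exactly three parents, say to the left, to the right and above. We claim that all its parents of color $p$ are plain. This is clear for the left and right parents. Suppose that the upper parent $v'$ has color $p$ and is not plain. Then $v'$ also has parents exactly to the left, to the right and above. By symmetry, assume that $p$ is not strictly to the right of $v$. The right parents of $v$ and $v'$ are plain and lie outside $C(p)$, so by $(\ast)$ both are split. But the second is a parent of the first, and parents of split vertices lie in cells. This proves the claim.

Now consider the graph induced by the non-plain vertices of color $p$. Vertices with three parents have degree at most one in it, and no two vertices with four parents are adjacent. Hence it contains no path on four vertices. Following color $p$ back towards its source, we therefore meet a plain vertex within three steps.

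(c) There is no diagonal triple, so it suffices to show that a non-plain vertex $v$ cannot have color $p$. Either $N(v)=\{p,q\}$, with $p$ and $q$ strictly on opposite sides of $v$, or $N(v)$ contains exactly two players other than $p$, one strictly to the left and one strictly to the right. In both cases some parent of $v$ has a unique nearest player different from $p$, and $(\ast)$ applies. ∎

## 3 Long Grids

We place the path equilibria of [2] on the middle row and show that leaving this row does not pay.

**Theorem 2.** *Let $k\ge4$, let $m$ be odd, and let $z>m/2$ be an integer. Put $n=kz$ if $k$ is even and $n=(k+1)z-1$ if $k$ is odd. Then there is an equilibrium for $k$ players on $G_{m\times n}$.*

*Proof.* Write $m=2\ell+1$ and number the rows $-\ell,\dots,\ell$, so that $\ell<z$. Cut the columns into $\lceil k/2\rceil$ blocks. Each block has $2z$ columns, and two players occupy its two central columns in row $0$. If $k$ is odd, the second block instead has $2z-1$ columns and one player at its center. Consecutive players of different blocks are at distance $2z-1$. So a paired player receives $z$ columns, and the unpaired player receives $2z-1$.

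Fix a player, let $Zm$ be her payoff, and remove her. Consecutive remaining players are at distance at most $2Z$, and at most $Z$ columns lie beyond either outermost player. Suppose that she moves to a free vertex $p=(\xi,h)$, where $0\le h\le\ell$ by symmetry. By Theorem 1(c), her new payoff is $\sum_yK(y)$, where $K(y)$ counts the vertices of $C(p)$ in row $y$.

Put $g(y)=|y|-|y-h|$ and $j(y)=y-(h+g(y))/2$. Consider an opponent in column $q$. If $|q-\xi|\ne h$, then $p$ beats her at $(x,y)$ exactly if
$$|x-\xi|-|x-q|<g(y).\tag{1}$$
If moreover $q-\xi\ge|g(y)|$, this implies
$$x<\tfrac12\bigl(\xi+q+g(y)\bigr)\le q.\tag{2}$$
If $q-\xi=h$, the condition for beating her is $x<\frac12(\xi+q+g(y))+j(y)$. The mirrored bounds hold for opponents on the left. Let $q_0$ be an opponent's column nearest to $\xi$, and put $e=|q_0-\xi|$.

**Case 1: $e\ge h$.** If $\xi$ lies between two consecutive opponents, their distance is at least $2z-1>2h$. So at most one of them shares a diagonal with $p$. The bounds above give
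$$K(y)\le\max\{0,Z+\varphi(y)\},$$
where $\varphi$ is $g$ or $g+j$. If $\xi$ lies beyond an outermost opponent, the same holds with $\varphi$ equal to $0$ or $j$.

Each of these functions satisfies $\varphi(h-y)=-\varphi(y)$ and $|\varphi(y)|\le\ell<Z$ for $h-\ell\le y\le\ell$. It is non-positive on the remaining rows. Hence the payoff is at most $Zm$.

**Case 2: $e<h$.** By (1), we have $K(y)=0$ whenever $g(y)\le-e$, and in particular for $y\le0$. If $|g(y)|\le e$, then $K(y)+K(h-y)\le2Z$. This is trivial for $e=0$, and otherwise follows from (2) as in Case 1.

If $g(y)>e$, take on each side of $q_0$ the nearest opponent from another block. Where there is none, use a fictitious opponent in column $1-z$ or $n+z$. The bound (2) for a fictitious opponent holds on the whole row; on the left, for instance, $\xi\le z+1+e\le z+g(y)$. The two chosen columns are at most $4Z$ apart, and each is at distance at least $2z-1-e>h$ from $\xi$. Therefore (2) gives $K(y)\le2Z+g(y)$.

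Pairing the rows $y$ and $h-y$ for $0<y<h$, we bound the payoff by
$$(\ell-h+1)(2Z+h)+(h-1)\left(Z+\tfrac h2\right)=Zm-h(Z-\ell)-\tbinom h2\le Zm.\qquad∎$$

Taking $k=z=4$ and $m=7$ gives the equilibrium on $G_{7\times16}$ mentioned in Section 1.2.

## 4 Short Grids

This section is devoted to the main theorem.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $k\ge3$,*
$$m\le n\le(1-\varepsilon)\lceil k/2\rceil\, m\qquad\text{and}\qquad mn\ge Ck,$$
*then there is no equilibrium for $k$ players on $G_{m\times n}$.*

Taking $\varepsilon=1/2$ gives the first part of the next statement. The second part also uses Theorem 2 with $z=(m+1)/2$.

**Corollary 1.** *(a) There is an absolute constant $C_0$ such that $G_{n\times n}$ has no equilibrium for $k\ge3$ players whenever $n\ge C_0\sqrt k$.*

*(b) Fix $k\ge4$. Among the grids $G_{m\times n}$ with $m\le n$ that have an equilibrium for $k$ players, the lower limit of $n/m$ as $m\to\infty$ equals $\lceil k/2\rceil$.*

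We will rescale a sequence of equilibria so that the least payoff becomes one. Let us first describe the resulting limit.

Let $\Omega=[0,L]\times[0,H]\subseteq\mathbb R^2$, where $L$ and $H$ may be infinite. From now on, quadrants are intersected with $\Omega$, and $|X|$ denotes the area of $X\subseteq\Omega$. Consider at least three players $i$ with *sites* $z_i\in\Omega$, with only finitely many players in any bounded set. Assume that the distance $\delta(v)$ to the nearest site is bounded. Players may share a site. A site with one player is *single*, and one with two is *double*.

The *weak cell* of player $i$ is $W_i=\{v:\|v-z_i\|=\delta(v)\}$. Let $S(z)$ be the set of points strictly closer to $z$ than to all sites. Define $S^i(z)$ in the same way, but ignoring player $i$, and put $S_i=S^i(z_i)$. The *front* of a corner of $\Omega$ is the set of players nearest to it. For a site $z$, we write $z^t=z+(t,t)$ and
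$$E_t=\bigl(NW(z)\cap NW(z^t)\bigr)\cup\bigl(SE(z)\cap SE(z^t)\bigr).$$

**Definition 2.** Such a configuration, together with measures $\mu_i$, is a *limit profile* if the following conditions hold.

- **(L1)** Each $\mu_i$ is concentrated on $W_i$ and has total mass $U_i\ge1$. The sum of the $\mu_i$ is at most the area measure.
- **(L2)** If $z\in\Omega$ is not a site, then $|S(z)|\le1$, and $|S^i(z)|\le U_i$ for all $i$.
- **(L3)** Let $i$ belong to the front of $(0,0)$, and let $z=z_i$ be a single site in the interior of $\Omega$. For all sufficiently small $t>0$,
$$U_i\ge\mu_i(E_t)+|S^i(z^t)\setminus E_t|.$$
For small $t<0$, the same holds with an error $O(|t|)$. The mirrored statements hold at the other corners.

*Proof of Theorem 3.* Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of equilibria that satisfy the bound on $n/m$ and have $mn/k\to\infty$. Let $u$ denote the least payoff. By Lemma 1, a subsequence yields a limit profile with $L=\lim n/\sqrt u$ and $H=\lim m/\sqrt u$.

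By Lemma 4, the shorter side of $\Omega$ has length at most $\sqrt2$. Since $ku\le mn$, it follows that
$$\frac nm\ge\frac{ku}{m^2}\ge(1-o(1))\frac k2.$$
This is compatible with $n/m\le(1-\varepsilon)\lceil k/2\rceil$ only if $k$ is bounded and eventually odd. Then $\Omega$ is bounded, and Lemma 5 gives $L/H\ge(k+1)/2$, a contradiction. ∎

We now supply the lemmas, beginning with the passage to the limit.

**Lemma 1.** *Consider a sequence of equilibria with $k\ge3$, $m\le n\le km$ and $mn/k\to\infty$, and let $u$ be the least payoff. Along a subsequence, $n/\sqrt u\to L$ and $m/\sqrt u\to H$, where $L,H\in[1,\infty]$, and there is a limit profile on $[0,L]\times[0,H]$. If $L$ is finite, then $k$ eventually equals the number of its players.*

*Proof.* Eventually $k<mn$. There is then a free vertex, so the positions $p_i$ are distinct. Let $R\ge1$ be the largest distance from a vertex to its nearest player, and put $\beta=R\min\{R,m\}$.

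A poorest player could move to a vertex attaining $R$. By Observation 1 she would get all vertices at distance less than $R/2$ from it, so $\beta=O(u)$. The balls of radius $R$ around the players cover the grid, so $mn=O(k\beta)=O(ku)$. Hence $u\to\infty$, and eventually there is no diagonal triple. Put $\rho=\sqrt u$. From $u\le mn/k\le m^2$ and $\beta=O(u)$ we get $R=O(\rho)$.

The cell $C(p_i)$ lies within distance $R$ of $p_i$. By (B3), only $O(\rho)$ edges leave it. Theorem 1 now shows that its number of vertices differs from the payoff of player $i$ by $O(\rho)$. As cells are disjoint, a ball of radius $O(\rho)$ contains $O(1)$ players.

Number the players by their distance from $(1,1)$, scale the grid by $1/\rho$, and give each vertex mass $1/u$. Pass to a diagonal subsequence along which the side lengths converge and each numbered player either converges, escapes to infinity or eventually does not exist. Retain the players that converge, and let their scaled cells converge weakly to measures $\mu_i$. If $\Omega$ is bounded, all players are retained. Otherwise infinitely many are, because $R=O(\rho)$.

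Now $U_i$ is the limit of the payoff of $i$ divided by $u$, and (L1) follows from (B1) and the disjointness of cells. For (L2), move a poorest player, respectively player $i$, to a vertex nearest to $\rho z$ and apply Observation 1.

For (L3), move $p_i$ to $p'=p_i+\lfloor t\rho\rfloor(1,1)$. Since $z^t$ is not a site, eventually no opponent is near $p'$, and Theorem 1(a) applies to $p'$. By (B1), the part of the new cell outside $E_t$ contributes at least $|S^i(z^t)\setminus E_t|$ in the limit.

Next let $v\in C(p_i)$ lie strictly northwest, or strictly southeast, of both $p_i$ and $p'$. Then $\|v-p'\|=\|v-p_i\|$, so only an opponent $q$ at this same distance can take $v$ away. Such a $q$ is one of the $O(1)$ players within distance $2R$ of $p_i$, and $r(q)=r(p_i)$ by (B2). As $z_i$ is single and $i$ belongs to the front, eventually every such $q$ lies northeast of both $p_i$ and $p'$.

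The move therefore changes the condition for beating $q$ from $2s(v)<s(p_i)+s(q)$ to $2s(v)<s(p')+s(q)$. For $t>0$ nothing is lost. For $t<0$ the loss is confined to $O(|t|\rho)$ diagonals and so consists of $O(|t|u)$ vertices. ∎

For the rest of the section, fix a limit profile. We first record the effect of moving from an interior site $z$ to $z^t$, where $t>0$. Almost every point $v$ is of one of three kinds.

- **(M1)** If $v\in E_t$, its distance is unchanged.
- **(M2)** If $v\in NE(z)$ and $v\not\le z^t$, its distance decreases strictly.
- **(M3)** If $v\le z^t$, then $v$ is strictly closer to $z^t$ than to every $q$ with $s(q)>s(z^t)$.

To measure what is gained, let $W$ be the weak cell of $z$, let $c\ge z$ be an interior point, and put $T=W\cap NE(c)$. The function $\Delta(v)=\|v-z\|-\delta(v)$ is $2$-Lipschitz, vanishes exactly on $W$, and is non-decreasing in both coordinates on $NE(z)$. In particular, $T$ is closed downwards within $NE(c)$. Define
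$$\Gamma_t=\{v\in NE(c+(t,t)):0<\Delta(v)<2t\},\qquad\gamma(T)=\liminf_{t\downarrow0}|\Gamma_t|/t.$$
The set $\Gamma_t$ is contained in $S(z^t)$ and is disjoint from $W$ and $E_t$.

Call a row or column *exposed* if it meets both $T$ and $NE(c)\setminus T$. Let $\operatorname{row}(T)$ and $\operatorname{col}(T)$ be the measures of the sets of exposed rows and columns. We say that $T$ *reaches* a side of $\Omega$ if it contains a point of that side. If $T$ does not reach the right side, all rows meeting it are exposed. The same holds for the top side and columns.

**Observation 2.** *We have $\gamma(T)\ge\max\{\operatorname{row}(T),\operatorname{col}(T)\}$. If $T$ is a rectangle reaching neither the top nor the right side, then $\gamma(T)\ge\operatorname{row}(T)+\operatorname{col}(T)$.*

*Proof.* In an exposed row or column, the open segment of length $t$ following the end of $T$ lies in $\Gamma_t$ once $t$ is small. Apply Fatou's lemma. For a rectangle, the horizontal and vertical segments are disjoint. ∎

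**Lemma 2.** *Every site is single or double and lies in the interior of $\Omega$. Let $z=(a,b)$ be double, with weak cell $W$. Then the parts of $W$ above, below, left of and right of $z$ each have area one, the measures of all other players vanish on $W$, and*
$$\gamma(W\cap NE(z))\le\min\{a,b\}.$$

*Proof.* Let $z=(a,b)$ be any site. Applying (L2) to points that approach $z$ horizontally or vertically shows that each of the four halves of $W$ has area at most one. By (L1), there are at most two players at $z$. If there are two, all halves have area one, so $z$ is interior, and the two measures exhaust $W$.

For a double site, apply (L2) to $z^t+(0,\eta)$ and let $\eta\downarrow0$. In the limit this point wins $\Gamma_t$, and it wins the upper half of $W$ outside $[0,a+t]\times[b,b+t]$. Thus $|\Gamma_t|\le t(a+t)$. Exchanging the axes gives $|\Gamma_t|\le t(b+t)$.

It remains to exclude a single site on the boundary, say $z_i=(a,0)$. Move it to $(a,t)$. It gains all points with $y\ge t$ and $0<\Delta<t$. These have area at least a constant times $t$, as one sees along parallel segments from a small ball inside $W$ to a small ball outside $W$.

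A lost point $v=(x,y)\in W$ with $y>0$ satisfies $y\le t/2$ and $0\le\|v-q\|-\|v-z_i\|\le t$ for one of finitely many other sites $q=(q_x,q_y)$. Put $\psi(x)=|x-q_x|-|x-a|+q_y$. For small $t$, we get $\psi(x)\in(0,2t]$ if $q_y>0$, and $\psi(x)\in[0,t]$ if $q_y=0$. The constant pieces of $\psi$ avoid the respective range when $t$ is small, and elsewhere $\psi$ has slope $\pm2$. So the loss is $O(t^2)$. Hence $|S^i((a,t))|>|W|\ge U_i$, contradicting (L2). ∎

The next lemma shows that the players nearest to a corner behave like a pair, even if they are far apart.

**Lemma 3.** *The front of $(0,0)$ consists of exactly two players $A$ and $B$. Write $z_A=(a,b+d)$ and $z_B=(a+d,b)$ with $d\ge0$, and put $c=(a+d,b+d)$. Then $T=W_A\cap NE(c)$ satisfies*
$$|T|=ab\qquad\text{and}\qquad\gamma(T)\le\min\{a,b\}.$$

*Proof.* Let $F$ be the front and $\sigma$ the value of $s$ at its sites. At all other sites, $s$ exceeds $\sigma$ by at least a fixed positive amount.

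Suppose first that $F=\{i\}$, and consider $T_0=W_i\cap NE(z_i)$. By (M2) and (M3), the set $S^i(z_i^t)$ contains almost all of $W_i\setminus E_t$ for small $t>0$. So (L3) gives $U_i\ge U_i+|\Gamma_t|$, and $\gamma(T_0)=0$.

However, $T_0$ has interior points. So does $NE(z_i)\setminus T_0$, because $\Delta>0$ at the coordinatewise maximum of $z_i$ and any other site. Hence the exposed rows or the exposed columns have positive measure, contradicting Observation 2. Thus $F$ has at least two players.

For $i\in F$ with a single site, let $T_i^+$ and $T_i^-$ be the parts of $W_i\setminus S_i$ in $NE(z_i)$ and $SW(z_i)$, and let $T_i$ be their union. As $t\to0$, the set $E_t$ exhausts the other two quadrants. In the limit, $z_i^t$ wins $S_i$ together with $T_i^+$ or $T_i^-$, according to the sign of $t$. Therefore (L1) and (L3) give
$$\mu_i(T_i)\ge\max\{|T_i^+|,|T_i^-|\}\ge\tfrac12|T_i|.\tag{3}$$

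Outside a null set, a point is equidistant from two sites only if they lie in the same quadrant at it. Hence almost every point of $T_i$ is tied with another member of $F$. It then lies in a second set $T_j$, or in the union $D$ of the weak cells of the double sites of $F$. Summing over the members with single sites and using Lemma 2, we get
$$\sum_i\mu_i(T_i)\le\Bigl|\bigcup_iT_i\setminus D\Bigr|\le\frac12\sum_i|T_i|.$$
By (3), equality holds throughout. So no set of positive area lies in three of the $T_i$, or in both $D$ and some $T_i$.

A small rectangle at the corner lies in the weak cell of every member of $F$. By Lemma 2, it cannot lie in the weak cells of two double sites. Consequently $F$ occupies either one double site or two single sites.

**Case 1: $d=0$.** By Lemma 2, opposite quarters of the weak cell have equal areas. The southwest quarter is $[0,a]\times[0,b]$, so $|T|=ab$. The bound on $\gamma(T)$ is part of Lemma 2.

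**Case 2: $d>0$.** Up to null sets, $T_A^+=T$ and $T_A^-=[0,a]\times[0,b]$. Equality in (3) gives $|T|=ab=\mu_A(T_A)$. As $|T_A|=2ab$, we have
$$\mu_A(\Omega\setminus E_t)\le|W_A\setminus E_t|-ab.$$
Let $0<t<d$ be small. A point $v=(x,y)\le z_A^t$ satisfies $\|v-z_B\|-\|v-z_A^t\|\ge2(y-b-t)$. If it lies in $W_A$ and has $y<b$, then $x\le a$. Together with (M2) and (M3), this shows that $z_A^t$ wins almost all of $W_A\setminus E_t$ outside $T_A^-$ and the strip $[0,a+t]\times[b,b+t]$. It also wins $\Gamma_t$.

Now (L3) gives $|\Gamma_t|\le t(a+t)$. Since $z_A$ and $z_B$ are equidistant from all points of $NE(c)$, the same argument for $B$ gives $|\Gamma_t|\le t(b+t)$. ∎

The two conclusions of Lemma 3 are compatible only if the pair spans the rectangle.

**Lemma 4.** *After possibly exchanging the axes, $H\le\sqrt2$, and the fronts of $(0,0)$ and $(0,H)$ both occupy the double site $(1/H,H/2)$. This site belongs to the front of no other corner.*

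*Proof.* We keep the notation of Lemma 3. Suppose that $T$ reaches neither the top nor the right side. Then
$$ab=|T|\le\operatorname{row}(T)\operatorname{col}(T)\le\min\{a,b\}^2.$$
So $T$ is a square of side $a=b$, and Observation 2 gives $\gamma(T)\ge2a$, a contradiction.

We may therefore assume that $H$ is finite and that $T$ contains a point $v=(x_1,H)$, where $x_1>a+d$. Any site $q$ outside the front lies strictly to the right of $v$, since otherwise $\|v-q\|=s(v)-s(q)<\|v-z_A\|$. For the corner $o=(0,H)$, this gives
$$\|o-q\|=x_1+\|v-q\|\ge2x_1+H-\sigma>\|o-z_B\|=\|o-z_A\|+2d.$$
By Lemma 3, the front of $o$ has two players. Hence $d=0$, and the double site $z=(a,b)$ carries both fronts. The left half of its weak cell $W$ is $[0,a]\times[0,H]$, so $aH=1$.

Suppose that $T$ also reaches the right side. By the same argument, $z$ carries the front of $(L,0)$, and so $\Omega\setminus W\subseteq NE(z)$. Every point of $\Omega\setminus W$ then lies in an exposed row and an exposed column, whence
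$$|\Omega\setminus W|\le\operatorname{row}(T)\operatorname{col}(T)\le ab<aH=1.$$
But a third player has mass at least one outside $W$, a contradiction.

Thus all rows of $T$ are exposed, and $H-b\le\min\{a,b\}$. The quarter $W\cap SE(z)$ reaches the bottom side, because $z$ is the only site nearest to $(a,0)$. The mirrored argument shows that this quarter does not reach the right side either, and that $b\le\min\{a,H-b\}$. Hence $b=H/2\le a=1/H$, and $W$ contains no further corner. ∎

The last lemma improves $k/2$ to $\lceil k/2\rceil$ by reducing the profile to one dimension.

**Lemma 5.** *Let $\Omega$ be bounded, with axes chosen as in Lemma 4. Then all sites lie on the line $y=H/2$. If the number $k$ of players is odd, then $L\ge(k+1)H/2$.*

*Proof.* Put $a=1/H\ge H/2$. By Lemma 4, applied also at $(L,0)$, there are double sites $(a,H/2)$ and $(L-a,H/2)$ that carry the fronts of the left and right corners. No other weak cell meets the left or right side.

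Let $X_i$ be the union of $S_i$ with the part of $W_i$ strictly above $z_i$. Define $X_i'$ likewise with the part below. Small vertical moves give $U_i\ge\max\{|X_i|,|X_i'|\}$. On the other hand,
$$\sum_i\tfrac12\bigl(|X_i|+|X_i'|\bigr)=\sum_i\bigl(|S_i|+\tfrac12|W_i\setminus S_i|\bigr)\ge|\Omega|\ge\sum_iU_i.$$
Hence $U_i=|X_i|$ for every $i$.

Order the sites by letting $q\preceq z$ if $s(q)\le s(z)$ and $r(q)\ge r(z)$, that is, if $q$ lies in the closed cone below $z$ bounded by the diagonals. We claim that every minimal site $z=z_i=(x_0,b)$ satisfies
$$\gamma(W_i\cap NE(z))\le b.\tag{4}$$

For a double site this is Lemma 2. For a single site, move to $z^t+(0,\eta)$ and let $\eta\downarrow0$. This wins $\Gamma_t$ and almost all of $X_i$, except for points $v\le z^t$ with $\|v-q\|\le\|v-z^t\|$ for another site $q$. For small $t$, such a site has $s(q)\le s(z)$ by (M3), and hence $r(q)<r(z)$ by minimality.

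Fix a row $y\le b+t$ and view $\|v-q\|-\|v-z\|$ as a function of $x$. For $x\le q_x$ it is a non-positive constant, which is negative if $y>b$. It has slope two on $[q_x,x_0]$, and for $x\ge x_0$ it is at least $r(z)-r(q)-2t>2t$. Let $x_q$ be its zero in $[q_x,x_0]$. In this row, $X_i$ lies to the right of every $x_q$, while a point lost to $q$ has $x\le x_q+t$. So each row loses length at most $t$. By (L2) we get $|\Gamma_t|\le t(b+t)$, which proves (4).

Now suppose that some site is off the middle line. Choose a minimal site $z=z_i=(x_0,b)$ below or equal to it in the order, and a maximal site $z^*=z+(e,h)$ above or equal to it. After reflections, we have $0\le e\le h$, $2b+h\le H$ and $b<H/2$.

The set $W_i\cap NE(z)$ does not reach the right side, so by (4) its height is at most $b$. It therefore does not reach the top, and its width is at most $b$ too. By symmetry, the same holds for $W_i\cap NW(z)$. It follows that
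$$X_i\subseteq[x_0-b,x_0+b]\times[0,2b]$$
up to a null set. For the lower half we use that $S_i$ is relatively open and contains $(x,b)$ whenever it contains $(x,y)$.

If $h=0$, then $z$ is comparable to no other site. It is then the only site nearest to $(x_0,H)$, which contradicts the inclusion. So $0<h<H$. We bound $|X_i|$ by comparing distances to $z$ and $z^*$, in coordinates centered at $z$.

**Case 1: $e<h$.** The lower half of $X_i$ has area at most $2b^2$. In the upper half, $y\le(h+e)/2$ for $x\le0$, and $y\le(h-e)/2+\max\{0,e-x\}$ for $x\ge0$. This half has area at most $bh+e^2/2$.

**Case 2: $e=h$.** The left half has area at most $2b^2$. The lower right quarter lies in $S_i$, so it satisfies $x<h$ and has area at most $bh$. The upper right quarter satisfies $x+y\le h$ and has area at most $h^2/2$.

In both cases we reach the contradiction
$$1\le|X_i|\le b(2b+h)+\frac{h^2}2\le\frac{(H-h)H+h^2}2<\frac{H^2}2\le1.$$

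So all sites lie on the middle line, and the weak cells are vertical strips. By Lemma 2, a double site has a strip of width $2a$ and is at distance $2a$ from each neighboring site. A single site has a strip of width at least $a$, so its distances to its two neighbors add up to at least $2a$.

If $k$ is odd, then some two consecutive double sites enclose an odd number $j$ of single sites. Grouping the $j-1$ gaps between these single sites in consecutive pairs shows that their strips have total width at least $a+(j-1)a+a=(j+1)a$. Each of the other $k-j$ players accounts for width at least $a$. Hence $L\ge(k+1)a\ge(k+1)H/2$. ∎

## 5 Conclusion

For every $k\ge4$, the least aspect ratio at which large grids admit an equilibrium is asymptotically $\lceil k/2\rceil$. On square grids, equilibria are absent from three players up to a constant fraction of the number of vertices.

Several questions remain. An explicit constant in Theorem 3 would reduce the four-player conjecture for squares to a specified finite list of cases. Above the critical ratio, Theorem 2 covers only odd $m$ and certain residue classes of $n$, and we do not know exactly which other grids have equilibria. Finally, what is the least density $k/n^2$ at which arbitrarily large square grids admit an equilibrium for $k\ge3$ players?
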